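\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\alg}{\mathsf{alg}}
\newcommand{\hp}{\hat p}

\title{Parsimonious Preemption on Unrelated Machines\\ with Greedy Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions of job sizes allow a scheduler to keep completion times low while interrupting jobs rarely. Blue, Im, and Lindermayr proved this for unrelated machines: their algorithm SNAP is $14.48(1+\eps)$-competitive and makes $O(D/\eps^3)$ preemptions, where $D$ is the number of jobs plus the total logarithmic prediction error. We give a short, elementary proof of their theorem, with the stronger bounds $12(1+\eps)$ and $O(D/\eps^2)$. One greedy pass assigns a price to every job, and one completed square shows that the work of each epoch pays for its cost. The same argument lets us remove both the convex program and the rounding step from SNAP. The resulting algorithm is $4(1+\eps)$-competitive with $O(D/\eps^2)$ preemptions, and the proof of these bounds uses no outside result.
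\end{abstract}

\section{Introduction}

A scheduler that does not know job sizes must keep switching between jobs, or a long job may hold up many short ones \cite{MPT94}. Each switch is costly in a real system. Learning-augmented scheduling offers a remedy: with estimates of the sizes, the number of switches should depend only on how wrong the estimates are.

Blue, Im, and Lindermayr \cite{BIL26} achieved this on unrelated machines. Their algorithm SNAP is easy to describe, and its preemptions are easy to count. Its competitive ratio, however, is derived from several earlier theorems on the structure of optimal schedules. In this paper we replace those theorems, and the argument that connects them to SNAP, by two lemmas with proofs of a few lines each.

\subsection{Summary of our results}

\noindent\textbf{Problem setup:}
There are $n$ jobs, all present at time $0$, and a set $M$ of machines. Machine $i$ processes job $j$ at a known rate $\lambda_{ij}\ge 0$, and every job has a positive rate on some machine. At each moment, a schedule runs a matching between machines and jobs. Job $j$ completes at the time $C_j$ when it has received $p_j$ units of work. The algorithm learns $p_j$ only then, but it has a prediction $\hp_j$ with $0<\hp_j\le p_j$ from the start. We write $\alg$ for its total completion time $\sum_j C_j$, and $\opt$ for that of an optimal offline schedule, which may preempt and migrate freely. As in \cite{BIL26}, preemptions are measured against
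\[
D:=\sum_j\bigl(1+\log_2(p_j/\hp_j)\bigr).
\]

The main theorem of \cite{BIL26} gives a competitive ratio of $14.48(1+\eps)$ with $O(D/\eps^3)$ preemptions. We prove the following two statements for every $\eps\in(0,1]$.
\begin{itemize}
\item \textbf{SNAP:} The algorithm of \cite{BIL26} is $12(1+\eps)$-competitive with at most $50D/\eps^2$ preemptions (Theorems~\ref{thm:preempt} and~\ref{thm:snap}). The same ratio holds in the exact setting and with the parameters used there.
\item \textbf{SNAP without rounding:} A simpler algorithm, which shares each machine equally among the jobs assigned to it, is $4(1+\eps)$-competitive with at most $50D/\eps^2$ preemptions (Theorem~\ref{thm:equal}).
\end{itemize}
SNAP calls the rounding procedure of \cite{CSV12} as part of its definition. The guarantee of that procedure is the only result we quote for the first statement. For the second we quote none.

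\paragraph{Weights and overestimation.}
Appendix~\ref{app:ext} derives the extensions of SNAP to weighted jobs and to a bounded number of overestimated jobs.

\subsection{Our approach and contributions}

SNAP works in epochs. In each epoch it fixes the rates of Proportional Fairness (PF) and gives most jobs the work that these rates prescribe. The proof in \cite{BIL26} turns each epoch into an auxiliary instance and applies a bound on PF from \cite{JLM26}. It then removes the remaining jobs by time-sharing two optimal schedules. Finally, it adds up the auxiliary optima by approximate superadditivity \cite{JLM26}, which rests on Sitters' bound of $1.81$ on the power of preemption \cite{Sit17}.

The closest work to ours is by J\"ager, Lindermayr, and Zondervan \cite{JLZ26,JLZ27}, who showed that the optimum is exactly superadditive and that PF is $2$-competitive. Substituting their superadditivity theorem into \cite{BIL26} removes the factor $1.81$. This is the shortest earlier route that we know, and it gives $8(1+\eps)$, a better constant than ours for SNAP itself. They put prices on work and construct them backwards along the optimal completion order. Each price is defined implicitly, by raising it until the maximum weight of a matching reaches a prescribed value. To pass from the suffixes of that order to arbitrary sets of jobs, they need the theorem that this maximum is submodular in the set of jobs.

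We take from \cite{JLZ26} the backward order and the way of bounding the total price by integrating along an optimal schedule. The principle that PF earns half of its waiting cost, by first-order optimality, is also found in \cite{JLZ26,JLZ27}. Our contribution is to use \emph{explicit} prices that carry their own certificate. Each job greedily chooses one home machine. The jobs with a common home then have scaled prices $b,b+1,b+2,\dots$, and any $m$ of these numbers sum to at least as much as the first $m$. This trivial fact applies to every set of jobs, so it takes the place of submodularity, superadditivity, and time-sharing. No auxiliary instance appears.

The argument asks so little of the rates that PF can be dropped as well. It works for any assignment of jobs to equally shared machines in which no job gains by moving. Such an assignment can be executed as it stands, which saves the factor $4$ that SNAP loses in rounding.

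\subsection{Further related work}

\noindent\textbf{Greedy assignment.}
Charging a job by its position from the end of its machine goes back to \cite{Hor73,BCS74}, and our greedy rule is a form of the least-marginal-increase rule of \cite{AGK12}. For $b=1$, Lemma~\ref{lem:prices} amounts to the known fact that preemption gains at most a factor of $2$; see \cite{Sku01,Sit17} for proofs by rounding relaxations.

\smallskip\noindent\textbf{Fairness and equilibria.}
The competitive analysis of PF was initiated in \cite{IKM18}. The idea of scheduling non-clairvoyantly by a Nash equilibrium is that of SelfishMigrate \cite{IKMP14}, whose virtual utilities have the form of our reciprocal prices for $b=1$. We use actual rates in place of virtual utilities, and obtain the equilibrium from Rosenthal's potential \cite{Ros73}. Equal sharing in a static scheduling game is studied in \cite{CCGMO11}.

\section{Unrelated machines}\label{sec:snap}

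Fix $\delta>0$ and $\beta\in(0,\frac12)$. The \emph{checkpoints} of job $j$ are the integer powers of $1+\delta$ that are at least $\hp_j$. Let $P_j$ be the smallest checkpoint that is at least $p_j$. Following \cite{BIL26}, we keep $j$ \emph{alive} until it has received $P_j$ units of work, where work beyond $p_j$ is simulated by idling. Since $\hp_j\le p_j$, we have
\[
\rho:=\max_j P_j/p_j\le 1+\delta .
\]
The analysis in \cite{BIL26} assumes that all sizes are powers of $1+\delta$, in which case $\rho=1$.

\subsection{Algorithm: SNAP}

We recall the algorithm from \cite{BIL26}. Let $J_k$ be the set of jobs alive when epoch $k$ begins, and let $n_k:=|J_k|$. The epoch consists of four steps, and the next epoch begins as soon as it ends.

\begin{enumerate}
\item \textbf{Choose rates.} Call a vector $y$ \emph{feasible} if $y_j=\sum_i\lambda_{ij}x_{ij}$ for all $j\in J_k$, where $x\ge0$ is a matrix with all row and column sums at most $1$. Let $y^{(k)}$ be the feasible vector that maximizes $\sum_{j\in J_k}\log y_j$. All its entries are positive.
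\item \textbf{Find the next checkpoints.} Let $u_{j,k}>0$ be the work that $j\in J_k$ needs to reach its next checkpoint.
\item \textbf{Set the targets.} Let $l_k$ be the $\lceil\beta n_k\rceil$-th smallest of the ratios $u_{j,k}/y_j^{(k)}$, and put $v_{j,k}:=\min\{u_{j,k},\,l_ky_j^{(k)}\}$.
\item \textbf{Round and run.} Give each job $j\in J_k$ its $v_{j,k}$ units of work in one uninterrupted piece on one machine, finishing all pieces within time $4l_k$.
\end{enumerate}

Step~4 uses the following theorem of \cite{CSV12}: if $y$ is feasible and $0\le v_j\le ly_j$ for all $j$, then one can find in polynomial time a non-preemptive schedule of makespan at most $4l$ for jobs of sizes $v_j$.

Let $Y_k:=\{j\in J_k : v_{j,k}=l_ky_j^{(k)}\}$ be the set of jobs that receive their full share. The next two observations and the preemption count follow \cite{BIL26}.

\begin{observation}\label{obs:count}
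At least $\beta n_k$ jobs reach a checkpoint in epoch $k$, and $|Y_k|\ge(1-\beta)n_k$.
\end{observation}

Indeed, at least $\lceil\beta n_k\rceil$ of the ratios in Step~3 are at most $l_k$, and at most $\lceil\beta n_k\rceil-1$ are strictly smaller. Next, epoch $k$ lasts at most $4l_k$, and at most $n_k$ jobs are unfinished during it.

\begin{observation}\label{obs:cost}
SNAP satisfies $\alg\le4\sum_k n_kl_k$.
\end{observation}

\begin{theorem}\label{thm:preempt}
The number of preemptions of SNAP, including those that lead to a migration, is at most $\frac1\beta\sum_j\bigl(2+\log_{1+\delta}(p_j/\hp_j)\bigr)$. For $\delta\le1$, this is at most $2D/(\beta\delta)$.
\end{theorem}

\begin{proof}
The schedule has at most $\sum_kn_k$ pieces. By Observation~\ref{obs:count}, $\beta\sum_kn_k$ is at most the total number of checkpoints reached. Those reached by job $j$ lie in $[\hp_j,(1+\delta)p_j]$, so there are at most $2+\log_{1+\delta}(p_j/\hp_j)$ of them. In particular, the algorithm terminates. The last claim follows from $\log_2(1+\delta)\ge\delta$ for $\delta\le1$.
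\end{proof}

\subsection{Competitive ratio}

\begin{theorem}\label{thm:snap}
SNAP satisfies $\alg\le\frac{12\rho}{1-2\beta}\,\opt$. In particular, it is $12(1+\eps)$-competitive in both of the following cases.
\begin{enumerate}
\item[(i)] As in \cite{BIL26}, the sizes are powers of $1+\delta$, $\eps>0$, and $\beta=\frac{\eps^2}{4(1+\eps)(2+\eps)}$.
\item[(ii)] The sizes are arbitrary, $\eps\in(0,1]$, and $\beta=\delta=\eps/5$. In this case there are at most $50D/\eps^2$ preemptions.
\end{enumerate}
\end{theorem}

For the proof, imagine that job $j$ pays a price $\pi_j$ for each unit of work it receives. The first lemma chooses prices whose total is comparable to $\opt$. The second shows that the payments in each epoch cover almost half of $n_kl_k$. The prices are used only in the analysis.

\begin{lemma}[Greedy prices]\label{lem:prices}
For every $b>0$, there are prices $\pi_j>0$ and a partition $(H_i)_{i\in M}$ of the jobs such that
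\begin{enumerate}
\item[(a)] for each machine $i$, the numbers $\pi_j\lambda_{ij}$ with $j\in H_i$ are $b,\,b+1,\,\dots,\,b+|H_i|-1$;
\item[(b)] $\sum_j\pi_jp_j\le(1+b)\,\opt$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the jobs so that their completion times in an optimal schedule satisfy $C_1^*\ge\dots\ge C_n^*$. Start with empty sets $H_i$ and insert the jobs in the order $1,\dots,n$. Let $L_i(j)$ be the size of $H_i$ just before $j$ is inserted. Define
\[
\pi_j:=\min_{i\,:\,\lambda_{ij}>0}\frac{L_i(j)+b}{\lambda_{ij}},
\]
and put $j$ into $H_i$ for a machine $i$ that attains the minimum. This gives (a).

For (b), consider a time $t$ at which the optimal schedule has $s=s(t)\ge1$ unfinished jobs. These are the jobs $1,\dots,s$. If it runs job $j$ on machine $i$, then $j$ pays at the rate
\[
\pi_j\lambda_{ij}\le L_i(j)+b\le L_i(s)+b .
\]
At most $s$ jobs are running, and they use distinct machines. Together they therefore pay at a rate of at most $\sum_iL_i(s)+bs\le(1+b)s$. Integrating over time gives
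\[
\sum_j\pi_jp_j\le(1+b)\int_0^\infty s(t)\,dt=(1+b)\,\opt. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pf}
Take $b=\frac12$ in Lemma~\ref{lem:prices}. For every epoch $k$ and every $Y\subseteq J_k$,
\begin{equation}\label{eq:epoch}
\sum_{j\in Y}\pi_jy_j^{(k)}\ \ge\ |Y|-\frac{n_k}{2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $y=y^{(k)}$. For any feasible $y'$, the function $\theta\mapsto\sum_{j\in J_k}\log(y_j+\theta(y_j'-y_j))$ on $[0,1]$ is maximized at $\theta=0$. Its derivative there is thus at most zero, that is,
\begin{equation}\label{eq:first}
\sum_{j\in J_k}y_j'/y_j\le n_k .
\end{equation}

Let $m_i:=|Y\cap H_i|$, and disregard the machines with $m_i=0$. Put $a_i:=\max_{j\in Y\cap H_i}\lambda_{ij}/y_j>0$. The sets $H_i$ are disjoint, so running a maximizer on each machine is a matching. Applying \eqref{eq:first} to its rates gives $\sum_ia_i\le n_k$.

By Lemma~\ref{lem:prices}(a), the numbers $\pi_j\lambda_{ij}$ with $j\in Y\cap H_i$ sum to at least $\frac12+\frac32+\dots+(m_i-\frac12)=m_i^2/2$. Using $y_j\ge\lambda_{ij}/a_i$ for these jobs, and then $(m_i-a_i)^2\ge0$, we get
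\[
\sum_{j\in Y}\pi_jy_j\ \ge\ \sum_i\frac{m_i^2}{2a_i}\ \ge\ \sum_i\Bigl(m_i-\frac{a_i}{2}\Bigr)\ \ge\ |Y|-\frac{n_k}{2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:snap}]
Apply \eqref{eq:epoch} to $Y_k$, multiply by $l_k$, and sum over the epochs. Since $|Y_k|\ge(1-\beta)n_k$ and $\sum_kv_{j,k}=P_j\le\rho p_j$, Lemma~\ref{lem:prices}(b) gives
\begin{equation}\label{eq:sum}
\Bigl(\frac12-\beta\Bigr)\sum_kn_kl_k\ \le\ \sum_k\sum_{j\in Y_k}\pi_jv_{j,k}\ \le\ \rho\sum_j\pi_jp_j\ \le\ \rho\,(1+b)\,\opt .
\end{equation}
With $b=\frac12$ and Observation~\ref{obs:cost}, this yields $\alg\le\frac{12\rho}{1-2\beta}\,\opt$.

In case (i), we have $\rho=1$ and $2\beta\le\frac{\eps}{1+\eps}$, so $\frac{\rho}{1-2\beta}\le1+\eps$. In case (ii), we have $\frac{\rho}{1-2\beta}\le\frac{5+\eps}{5-2\eps}\le1+\eps$, and Theorem~\ref{thm:preempt} bounds the preemptions.
\end{proof}

\section{Unrelated machines without rounding}\label{sec:equal}

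We now replace the PF rates by rates that need no rounding.

\paragraph{The algorithm.}
\emph{Equal-Share SNAP} keeps Steps~2 and~3 and replaces the other two steps as follows.
\begin{enumerate}
\item[$1'$.] \textbf{Assign the jobs.} Choose $\sigma\colon J_k\to M$ to maximize
\[
\Phi(\sigma):=\frac{\prod_{j\in J_k}\lambda_{\sigma(j)j}}{\prod_{i\in M}d_i!},\qquad\text{where } d_i:=|\sigma^{-1}(i)|.
\]
Set $y_j^{(k)}:=\lambda_{\sigma(j)j}/d_{\sigma(j)}$.
\item[$4'$.] \textbf{Run.} Each machine runs its assigned jobs one after another, giving $v_{j,k}$ units of work to job $j$.
\end{enumerate}
The maximum of $\Phi$ is positive, and hence so are the rates. Step~$1'$ is an ordinary assignment problem. Match the jobs to slots $(i,r)$ with $1\le r\le n_k$, where job $j$ has weight $\log(\lambda_{ij}/r)$ in slot $(i,r)$ and pairs with $\lambda_{ij}=0$ are forbidden. A maximum-weight matching that covers all jobs uses the lowest slots of each machine, so it maximizes $\log\Phi$.

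\begin{theorem}\label{thm:equal}
Equal-Share SNAP satisfies $\alg\le\frac{4\rho}{1-2\beta}\,\opt$. For $\eps\in(0,1]$ and $\beta=\delta=\eps/5$, it is $4(1+\eps)$-competitive and makes at most $50D/\eps^2$ preemptions.
\end{theorem}

\paragraph{Analysis.}
Only Lemma~\ref{lem:pf} needs a substitute.

\begin{lemma}\label{lem:equal}
Take $b=1$ in Lemma~\ref{lem:prices}. Then the rates of Step~$1'$ satisfy \eqref{eq:epoch} for every $Y\subseteq J_k$.
\end{lemma}

\begin{proof}
Write $y=y^{(k)}$. Moving job $j$ to a machine $i\ne\sigma(j)$ multiplies $\Phi$ by $\lambda_{ij}/((d_i+1)y_j)$, which must be at most $1$. Hence $y_j\ge\lambda_{ij}/(d_i+1)$, and this clearly holds for $i=\sigma(j)$ too. With $m_i:=|Y\cap H_i|$, Lemma~\ref{lem:prices}(a) now gives
\[
\sum_{j\in Y}\pi_jy_j\ \ge\ \sum_{i\in M}\frac{m_i(m_i+1)}{2(d_i+1)}\ \ge\ \sum_{i\in M}\Bigl(m_i-\frac{d_i}{2}\Bigr)\ =\ |Y|-\frac{n_k}{2}.
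\]
The second inequality holds because $m(m+1)-(2m-d)(d+1)=(m-d)(m-d-1)\ge0$ for all integers $m$ and $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Each of the $d_i$ jobs on machine $i$ runs for time $v_{j,k}/\lambda_{ij}\le l_k/d_i$. Thus epoch $k$ lasts at most $l_k$, and $\alg\le\sum_kn_kl_k$. Observation~\ref{obs:count} and Theorem~\ref{thm:preempt} still hold, since they use only Steps~2 and~3 and the fact that each job runs in one piece per epoch. By Lemma~\ref{lem:equal}, inequality \eqref{eq:sum} holds with $b=1$, which gives $\alg\le\frac{4\rho}{1-2\beta}\,\opt$. The choice of parameters is the same as in Theorem~\ref{thm:snap}(ii).
\end{proof}

\section{Conclusions}

The guarantee of Blue, Im, and Lindermayr for unrelated machines follows from one greedy assignment and one quadratic inequality per machine. The same proof shows that neither convex programming nor rounding is needed, and that omitting them lowers the ratio to $4(1+\eps)$. A natural next question is whether an equally short argument can approach the non-clairvoyant lower bound of $2$ \cite{MPT94} with $O_\eps(D)$ preemptions.

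\appendix

\section{Extensions}\label{app:ext}

Neither extension is needed for the theorems above.

\subsection{Weighted jobs}

Suppose that job $j$ has weight $w_j>0$, which multiplies its completion time, its number of preemptions, and its term in $D$. Write $w(S):=\sum_{j\in S}w_j$. Step~1 of SNAP now maximizes $\sum_jw_j\log y_j$. Step~3 takes the least $l_k$ for which the jobs with $u_{j,k}\le l_ky_j^{(k)}$ have weight at least $\beta w(J_k)$. Then Theorems~\ref{thm:preempt} and~\ref{thm:snap} hold with the same constants, as we now check.

In Lemma~\ref{lem:prices}, let $L_i(j)$ be the weight of $H_i$ just before $j$ is inserted, and set $\pi_j:=\min_i(L_i(j)+w_j/2)/\lambda_{ij}$. In the optimal schedule, the running jobs pay at a rate of at most $\frac32$ times the unfinished weight. Hence $\sum_j\pi_jp_j\le\frac32\opt$.

In Lemma~\ref{lem:pf}, put $m_i:=w(Y\cap H_i)$ and $a_i:=\max_{j\in Y\cap H_i}w_j\lambda_{ij}/y_j$. Inequality \eqref{eq:first} becomes $\sum_jw_jy_j'/y_j\le w(J_k)$, so $\sum_ia_i\le w(J_k)$. Moreover,
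\[
a_i\sum_{j\in Y\cap H_i}\pi_jy_j\ \ge\ \sum_{j\in Y\cap H_i}w_j\Bigl(\frac{w_j}{2}+\sum_{h\in Y\cap H_i,\ h<j}w_h\Bigr)\ =\ \frac{m_i^2}{2}.
\]
As before, this gives $\sum_{j\in Y}\pi_jy_j\ge w(Y)-w(J_k)/2$. In all remaining steps, replace cardinalities by weights.

\subsection{Overestimated jobs}

Assume that all $p_j\ge1$ and that at most $g$ jobs have $\hp_j>p_j$, where $g$ is known. Let $D_u$ be the sum defining $D$, restricted to the other jobs. We use the reset rule of \cite{BIL26}. The first time an epoch would begin with fewer than $g/\beta$ alive jobs, we discard the jobs that have already completed and set the predictions of the others to $1$. Their checkpoints and the values $P_j$ change accordingly.

\begin{theorem}
Let $\eps\in(0,1]$ and $\beta=\delta=\eps/9$. With the reset rule, SNAP is $12(1+\eps)$-competitive and Equal-Share SNAP is $4(1+\eps)$-competitive. Both make $O\bigl(D_u/\eps^2+g(1+\log_2\max_jp_j)/\eps^3\bigr)$ preemptions.
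\end{theorem}

\begin{proof}
In each epoch before the reset, delete the overestimated jobs from $Y_k$. There are at most $g\le\beta n_k$ of them, so now $|Y_k|\ge(1-2\beta)n_k$ in every epoch. Each job $j$ receives at most $(1+\delta)p_j$ units of work in the epochs with $j\in Y_k$, because an overestimated job is counted only after its prediction has been reset. Thus \eqref{eq:sum} holds with $2\beta$ in place of $\beta$ and $1+\delta$ in place of $\rho$. The ratios follow from $\frac{1+\delta}{1-4\beta}=\frac{9+\eps}{9-4\eps}\le1+\eps$.

Before the reset, an overestimated job reaches at most one checkpoint, so at most $2D_u/\delta+g$ checkpoints are reached. After the reset, at most $g/\beta$ jobs remain, and each reaches at most $2+\log_{1+\delta}\max_jp_j$ checkpoints. As in Theorem~\ref{thm:preempt}, the number of preemptions is at most $1/\beta$ times the total.
\end{proof}

\end{document}
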